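# The Exact Copy Exponent of Local Depolarizing Noise: Regularized Hockey–Stick Divergence, State Exponentiation, and Weak-Noise Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized quantum Hockey–stick divergence can be estimated from a number of perfect copies that is independent of the qubit number $n$. We determine the cost when every qubit of every copy first passes through a depolarizing channel with known, fixed shrinking factor $f\in(0,1)$, and all later processing is noiseless and collective. At fixed accuracy, threshold and regularization, $\Theta(\kappa^n)$ noisy copies are necessary and sufficient, where
$$\kappa=\frac{1+f}{2f^2}.$$
The same law holds for the unregularized divergence when its first argument has bounded rank, and for implementing $e^{-iT\rho}$ for arbitrary $\rho$ and fixed $T\ge2$. For $f\ge0.95$, it also holds for recovering a copy of an arbitrary unknown pure state to fixed high fidelity. The bounds match up to factors independent of $n$. The upper bounds are polynomial in the remaining parameters, with a degree that depends on $f$. They count copies and do not bound circuit size or depth.

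## I. Introduction

The quantum Hockey–stick divergence $E_t(\rho\|\sigma)=\operatorname{Tr}(\rho-t\sigma)_+$ is the largest weighted advantage of a test for $\rho$ against $\sigma$ [1]. It reduces to the trace distance at $t=1$, and it characterizes quantum differential privacy [2]. With perfect copies, the cost of estimating such quantities is governed by rank or spectral resolution. Trace distance has dimension-independent estimators for low-rank states [3], and its optimal sample complexity is known [4]. Liu and Shi [5] estimate a regularized $E_t$ with a qubit-independent sample count, using density-matrix exponentiation [6,7].

Their aim is to run on noisy hardware. Their analysis assigns one error rate to each gate layer, and they identify the noise of wide registers, including crosstalk, as an open problem. One form of this noise affects even a fault-tolerant processor: each qubit of an incoming copy is exposed before it can be encoded.

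Several existing methods bear on this situation. Probabilistic error cancellation inverts the noise by signed sampling [8]. The closest earlier work, by Wei et al., exponentiates the inverse noise map and uses this to recover noiseless states [9]. Its cost is set by an operator norm. Purification protocols extract the leading eigenvector of the noisy state [10–12]. This recovers the input under global depolarization, but under local noise the leading eigenvector generally differs from the input [13]. On the converse side, exponential lower bounds are known for error mitigation [14] and for noisy two-copy purity testing [15]. To our knowledge, none of these results gives the optimal exponent for collective protocols. This leaves the question: *How many locally depolarized copies are needed to estimate the divergence of the noiseless states, or to use those states at all?*

In this paper we show that the answer is $\Theta(\kappa^n)$ for known, fixed noise, fixed task parameters, and noiseless processing. Theorem 1 treats the regularized divergence of arbitrary states, and the true divergence when $\rho$ has bounded rank. Theorem 2 treats density-matrix exponentiation. Theorem 3 treats pure-state recovery at depolarizing probability up to $5\%$ per qubit. At weak noise, our exponent for exponentiation is asymptotically half of the one obtained from [9].

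The lower bounds follow from the familiar fragility of GHZ coherence [16]. The new content is the upper bound: handling a completely unknown state costs only a constant factor more than distinguishing two known GHZ states.

Section II sets up the model, Section III describes the construction and states the theorems, Section IV compares exponents, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. The weight $|P|$ of a Pauli string is its number of nonidentity factors. Throughout,
$$\gamma=\ln\frac1f,\qquad \nu=\frac{1+f}2,\qquad p=\frac{1+3f}4,\qquad \kappa=\frac{\nu}{f^2}=f^{-3/2}\cosh\frac\gamma2 .$$
The letter $C$ denotes constants that depend only on $f$ and may change between occurrences.

*Noise model.* The channel $\mathcal D_f$ applies $x\mapsto fx+(1-f)\operatorname{Tr}(x)I/2$ to each of $n$ qubits, so $\mathcal D_f(P)=f^{|P|}P$. A *noisy copy* of $\rho$ is a copy of $\omega=\mathcal D_f(\rho)$. A protocol knows $f$ and may apply any channel to its noisy copies. We have
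$$p^n\rho\le\omega\le\nu^nI. \tag{1}$$
The left side is the no-error term of the Pauli channel. The right side follows from the expansion $\omega=\sum_{A\subseteq[n]}f^{|A|}(\frac{1-f}2)^{n-|A|}\rho_A\otimes I$ into marginals.

*Regularized divergence.* For $t\ge1$ and $H=\rho-t\sigma$, the regularization introduced in [5] is
$$E_t^{(\eta)}(\rho\|\sigma)=\frac{1-t}2+\frac12\operatorname{Tr}\Big[H\operatorname{erf}\frac{H}{2\sqrt\eta}\Big].\tag{2}$$

*Operator estimators.* An *estimator* is an operator $X$ on an $n$-qubit target and a batch of noisy copies. It does not depend on the unknown states. Let $\Omega$ purify the batch, let $W\phi=\phi\otimes\Omega$, and put $\mathbb EX=W^\dagger XW$. The *mean* $\bar X=\mathbb EX$ acts on the target. For a target operator $Q\ge0$ define
$$\mathcal V_X(Q)=\mathbb E\big[(X-\bar X)^\dagger Q(X-\bar X)\big]=\mathbb E[X^\dagger QX]-\bar X^\dagger Q\bar X .$$
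This is a positive linear map. We say that $X$ has *variances* $(v,c)$ if both $X$ and $X^\dagger$ satisfy
$$\mathcal V(Q)\le v\operatorname{Tr}(Q)\,I\quad\text{for all }Q\ge0,\qquad \mathcal V(I)\le cI .$$
Thus $v$ bounds the fluctuation into one direction, and $c$ bounds the total over all directions. Averaging $N$ instances divides both by $N$. Different factors in a product, and different terms in an average, always use disjoint batches.

Errors are measured by
$$\|X\|_\omega=\max\{\|XW\|,\|X^\dagger W\|\}.$$
This seminorm is submultiplicative for disjoint batches and equals the operator norm on target operators. For a Hermitian estimator $A$ and a Hermitian target operator $H$, Duhamel's formula and $e^{-isH}W=We^{-isH}$ give
$$\|e^{-iyA}-e^{-iyH}\|_\omega\le|y|\,\|A-H\|_\omega .\tag{3}$$

## III. Algorithm and main theorems

**Theorem 1 (divergence estimation).** *Fix $f\in(0,1)$. Let $t\ge1$, $0<\varepsilon\le1/4$, $0<\eta\le1/16$ and $r\ge1$. The following numbers of noisy copies of each state suffice for additive error $\varepsilon$ with probability at least $2/3$:*

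*(a) $\kappa^n(t/\varepsilon\eta)^C$ for $E^{(\eta)}_t(\rho\|\sigma)$, with $\rho$ and $\sigma$ arbitrary;*

*(b) $\kappa^n(tr/\varepsilon)^C$ for $E_t(\rho\|\sigma)$, with $\operatorname{rank}\rho\le r$ and $\sigma$ arbitrary.*

*Each task requires at least $\kappa^n/18$ noisy copies, even for pure states.*

All our protocols rest on one estimator of $\rho$, built in three steps.

*Step 1: direct inversion.* For a function $h$ on $\{0,\dots,n\}$, define the one-copy estimator
$$S_h=2^{-n}\sum_Ph(|P|)\,P\otimes P .\tag{4}$$
For $h=1$ this is the swap. Its mean is $\rho$ with the Pauli components of weight $w$ multiplied by $f^wh(w)$. The choice $h(w)=f^{-w}$ is the inverse-map Hamiltonian of [9]. It has mean $\rho$, and Lemma 1 shows that it has variances $(\kappa^n,\kappa^n\nu^{-n})$. Each direction therefore already has the optimal variance. The excess factor $\nu^{-n}$ comes from summing over directions.

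*Step 2: a cheap filter.* The lightly depolarized state $M=\mathcal D_{e^{-L/n}}(\rho)$ satisfies $M\ge e^{-3L/4}\rho$. Its large eigenvalues therefore define a small subspace that captures $\rho$ in operator norm. The components of $M$ with weight above $(\frac34+\delta)n$ have norm at most $e^{-(3/4+\delta)L}$, so they are not needed to locate this subspace. It suffices to invert the noise up to weight about $3n/4$. We do this with a smooth cutoff of Airy type, whose cost is exponentially smaller than $\kappa^n$ (Lemma 4). A polynomial in the resulting estimator then acts as a filter $G$ onto the subspace (Lemma 5). Approximate inversion of product noise by complex analysis has a classical precedent in population recovery [17].

*Step 3: filtering the inverse.* A product $F$ of a constant number of filters lets through only $O(\nu^n)$ of the weight outside the subspace (Lemma 3). This cancels the excess factor of Step 1. If $X$ is the averaged estimator of Step 1 and $F'$ is a second instance of $F$, we use the Hermitian part of $FXF'$.

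**Proposition 1 (operator estimate).** *For $f\in(0,1)$ and $0<\varepsilon\le1/2$, there is a Hermitian estimator $A$ on at most $\kappa^n\varepsilon^{-C}$ noisy copies such that $\|A-\rho\|_\omega\le\varepsilon$ for every $\rho$. For fixed $f,\varepsilon$ and all sufficiently large $n$, $C_0\kappa^n\varepsilon^{-4}$ copies suffice, with an absolute constant $C_0$.*

Theorem 1 follows by closing a product of such estimators with a trace over the target. Evolving under $A$ gives the next result.

**Theorem 2 (density-matrix exponentiation).** *Fix $f\in(0,1)$, and let $T\ge2$ and $0<\varepsilon\le1/2$. Let $N$ be the least number of noisy copies with which one protocol implements controlled-$e^{-iT\rho}$ within diamond norm $\varepsilon$ for every $\rho$. Then*
$$\kappa^nT^2/20\le N\le\kappa^n(T/\varepsilon)^C .$$
*For fixed $f,T,\varepsilon$ and all sufficiently large $n$, $N\le C_0\kappa^n(T/\varepsilon)^4$ with an absolute constant $C_0$.*

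For a pure state $\psi$, Theorem 2 lets us test whether a register holds $\psi$. It does not yet produce $\psi$, because a noisy copy may pass the test with exponentially small probability. We overcome this by letting exponentially many candidates share one filter.

**Theorem 3 (purification at weak noise).** *Fix $f\in[0.95,1)$ and let $0<\varepsilon\le1/4$. There is a channel that maps at most $\kappa^n\varepsilon^{-C}$ noisy copies of any pure $n$-qubit state $\psi$ to a state $\varrho$ with $\langle\psi|\varrho|\psi\rangle\ge1-\varepsilon$. Every channel with this guarantee needs at least $\kappa^n/8$ noisy copies.*

Known correlated Pauli errors, a standard model of crosstalk [18], can be added.

**Corollary 1 (additional Pauli noise).** *Suppose each copy also passes through a known Pauli channel $\mathcal P$ with inverse $\sum_Pu_P\,P(\cdot)P$, and let $\Lambda=\sum_P|u_P|$. The upper bounds of Theorems 1 and 2 hold after multiplication by $\lceil\Lambda^2\rceil$, and their lower bounds remain valid. If $\mathcal P$ is independent $Z$-dephasing with coherence factors $\lambda_i\in(0,1]$, then $\Lambda=\prod_i\lambda_i^{-1}$ and the lower bounds also gain the factor $\Lambda^2$.*

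## IV. Comparison and performance

*Comparison.* Table I lists the base of the exponential copy count at fixed accuracy. The first two rows evaluate the general bounds of [8,9] for $\mathcal D_f$. Both the quasiprobability norm of $\mathcal D_f^{-1}$ and the operator norm of the inverse-map Hamiltonian equal $(\frac{3-f}{2f})^n$.

**Table I.** Copy counts have the form $(\text{base})^n$.

| Method | Task | Base | To first order in $x=1-f$ |
|---|---|---|---|
| Swap test with error cancellation [8] | overlap | $\big(\frac{3-f}{2f}\big)^4$ | $1+6x$ |
| Inverse-map exponentiation [9] | $e^{-iT\rho}$ | $\big(\frac{3-f}{2f}\big)^2$ | $1+3x$ |
| Step 1 alone | $e^{-iT\rho}$ | $\frac{(3-f)(1+f)}{4f^2}$ | $1+2x$ |
| Steps 1–3 (optimal) | Theorems 1 and 2 | $\frac{1+f}{2f^2}$ | $1+\frac32x$ |

*Consequences for noisy hardware.* The lower bounds hold for every $f$ and $n$, and further noise cannot weaken them. Since $\kappa^n\ge e^{3n(1-f)/2}$, a qubit-independent sample count requires the input error per qubit to be $O(1/n)$. A polynomial sample count requires it to be $O(\log n/n)$. The qubit independence of [5] therefore cannot survive a fixed depolarizing rate on each input qubit, under any modification of the algorithm.

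The upper bounds identify the information-theoretic limit. They use collective operations on all copies, and our constant $C$ grows as $f\to1$. We do not claim that they are practical on current devices.

## V. Conclusion

Known local depolarizing noise imposes a copy cost $\Theta(\kappa^n)$ on regularized or bounded-rank Hockey–stick estimation and on density-matrix exponentiation, when the other parameters are fixed. For $f\ge0.95$ the same cost buys a clean copy of any pure state to fixed accuracy. The reason is that the relevant subspace of a state can be located at exponentially lower cost than its most fragile coherence can be read.

Three questions remain open: purification for $f<0.95$, the optimal dependence on accuracy, and the exact exponent under general crosstalk.

## Appendix: Detailed Proofs

### 1. Auxiliary lemmas

**Lemma 1 (one copy).** *For every $\rho$ the following hold.*

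*(a) $\mathbb E[S_h^\dagger QS_h]\le\nu^n\max|h|^2\operatorname{Tr}(Q)\,I$ for $Q\ge0$.*

*(b) $\|S_h\|_\omega\le f^{-n}$ for $h(w)=f^{-w}$, and $\|S_h\|_\omega\le e^{nfy^2/8}$ for $h(w)=e^{-iyw}$ with $y$ real.*

*(c) Multiplying $h(w)$ by $\theta^w$ with $0<\theta\le1$, or by $1-w/n$, does not increase $\|S_h\|_\omega$.*

**Proof.** (a) For unit target vectors $u,x$, the operator $Y=\langle u|S_h|x\rangle$ is $|x\rangle\langle u|$ with its weight-$w$ components multiplied by $h(w)$. Hence $\|Y\|_2\le\max|h|$, and $\operatorname{Tr}(\omega Y^\dagger Y)\le\nu^n\max|h|^2$ by (1). This is the claim for $Q=|u\rangle\langle u|$. Linearity gives the rest.

(b) For $h(w)=\zeta^w$, $S_h$ is the tensor power of $(I+\zeta\Sigma)/2$, where $\Sigma$ is the sum of $P\otimes P$ over the three nonidentity one-qubit Paulis. Since $\Sigma^2=3-2\Sigma$, we get $\mathbb E[S_h^\dagger S_h]=\Phi^{\otimes n}(\rho)$, where
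$$\Phi(x)=(\alpha-\beta)\operatorname{Tr}(x)I+2\beta\big(\operatorname{Tr}(x)I-x\big),\qquad
\alpha=\frac{1+3|\zeta|^2}4,\quad \beta=\frac{f(|\zeta|^2-\operatorname{Re}\zeta)}2 .$$
In both cases of interest, $0\le\beta\le\alpha$. On a qubit, $\operatorname{Tr}(x)I-x=\sigma_yx^{\mathsf T}\sigma_y$. Therefore
$$\Phi^{\otimes n}(\rho)=\sum_A(\alpha-\beta)^{n-|A|}(2\beta)^{|A|}\,\big(\sigma_y^{\otimes A}\rho_A^{\mathsf T}\sigma_y^{\otimes A}\big)\otimes I\le(\alpha+\beta)^nI .$$
For $\zeta=1/f$, we have $\alpha+\beta=(3-f)(1+f)/4f^2\le f^{-2}$. For $\zeta=e^{-iy}$, we have $\alpha+\beta=1+f\sin^2(y/2)\le e^{fy^2/4}$. Taking the adjoint only conjugates $\zeta$.

(c) These multipliers apply to the target, respectively, $\mathcal D_\theta$ and complete depolarization of a uniformly random qubit. Both are averages of unitary conjugations. ∎

**Lemma 2 (products).** *Suppose $\|\bar X_j\|\le1+1/K$ and $\mathcal V_{X_j}(I)\le I/K$ for $1\le j\le K$. Let $g(Q)$ be either $c\|Q\|$ or $\operatorname{Tr}(ZQ)$, where $Z\ge0$ commutes with every $\bar X_j$. If $\mathcal V_{X_j}(Q)\le g(Q)I$ for all $j$ and all $Q\ge0$, then*
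$$\mathcal V_{X_1\cdots X_K}(Q)\le e^3K\,g(Q)\,I .$$

**Proof.** Write
$$X_1\cdots X_K-\bar X_1\cdots\bar X_K=\sum_j\bar X_1\cdots\bar X_{j-1}(X_j-\bar X_j)X_{j+1}\cdots X_K .$$
The cross term between $j<j'$ vanishes on averaging over batch $j$. In the $j$th diagonal term, each mean on the left enlarges $g(Q)$ by a factor of at most $(1+1/K)^2$. Each factor on the right contributes $\|\mathbb EX_i^\dagger X_i\|\le(1+1/K)^3$. So each of the $K$ terms is at most $e^3g(Q)I$. ∎

Reversing the order gives the corresponding statement for adjoints. In particular, a product of $K$ such factors with variances $(v,c)$ has variances $e^3K(v,c)$.

**Lemma 3 (repeated filtering).** *Let $\bar G$ be a Hermitian contraction. Suppose $\mathcal V_G(I)\le cI$ and $\mathcal V_G(\bar G^2)\le\xi I$, with $c\le1/2$ and $8m\xi\le1$. The product $F$ of $m$ instances of $G$ satisfies*
$$\mathbb E[F^\dagger F]\le\sum_{\ell=0}^mc^{m-\ell}\bar G^{2\ell}+8m\xi I\le2\bar G^2+(c^m+8m\xi)I .\tag{5}$$

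**Proof.** We have $\mathbb E[F^\dagger F]=\mathcal T^m(I)$ for the positive map $\mathcal T(Q)=\bar GQ\bar G+\mathcal V_G(Q)$. Put $d_0=1$ and $d_j=c^j+8\xi$ for $j\ge1$. Then $\sum_{j\le m}d_j\le3$. We claim that
$$\mathcal T^j(I)\le\sum_{\ell=0}^jd_{j-\ell}\bar G^{2\ell}\qquad(0\le j\le m).$$
This holds for $j=0$. Applying $\mathcal T$ raises each power of $\bar G$ by two and adds variance terms. Since $\bar G^{2\ell}\le\bar G^2$ for $\ell\ge1$, those terms total at most $(cd_j+3\xi)I\le d_{j+1}I$. This proves the claim, and $j=m$ gives (5). ∎

**Lemma 4 (cutoff).** *There are $a\in(0,\ln\kappa]$, $\delta>0$ and $C_1\ge1$, depending only on $f$, with the following property. For every $n$ and $L\ge1$ there is a real function $h$ such that, for every $\rho$,*
$$\max\{\max|h|^2,\ \|S_h\|_\omega^2\}\le e^{CL}\kappa^ne^{-an},\tag{6}$$
$$|f^wh(w)-e^{-Lw/n}|\le C_1e^{-(3/4+\delta)L}\qquad(0\le w\le n).\tag{7}$$

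**Proof.** First,
$$f\gamma^2/12<\ln\cosh(\gamma/2).\tag{8}$$
For $\gamma\le2$, the inequality $\ln\cosh x\ge x^2/2-x^4/12$ makes the right side at least $5\gamma^2/48$. For $\gamma>2$, the left side is at most $1/(3e^2)<\ln\cosh1$. By (8), we can choose $\delta\in(0,1/8]$ and $s>0$ so that
$$a:=\ln\kappa-\Big(\frac{3\gamma}2+4\gamma\delta+\frac{f\gamma^2}{12}+2s\gamma^2\Big)>0 .$$

Set $\beta=f/(24\gamma)$, $k(z)=\beta z^3+sz^2$ and $w_1=(\frac34+2\delta)n$. For $x>0$ define
$$\varphi(w)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}e^{z(w_1-w)+nk(z)}\,\frac{dz}z .$$
Since
$$\operatorname{Re}k(x+iy)=k(x)-(3\beta x+s)y^2,$$
the integrand has Gaussian decay on every vertical line with $x>-s/(3\beta)$. The integral is real and does not depend on $x>0$. For $-s/(3\beta)<x<0$ it equals $\varphi(w)-1$, by the residue at zero.*Accuracy.* Let $x_0=\min\{s/(6\beta),\delta/(2s)\}$. For $0<|x|\le x_0$,
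$$|\varphi(w)-\mathbf 1_{x<0}|\le\frac{e^{x(w_1-w)+nk(x)}}{|x|\sqrt{2\pi ns}} .$$
Taking $x=\pm x_0/\sqrt n$, with the sign chosen so that $x(w_1-w)\le0$, gives $|\varphi(w)|\le C$ for all $w$. Taking $x=-x_0$ gives
$$|\varphi(w)-1|\le Ce^{-a'n}\quad\text{for }w\le(\tfrac34+\delta)n,\qquad a'=\delta x_0/2 .$$
Suppose $n\ge L/a'$, and set $h(w)=f^{-w}\varphi(w)e^{-Lw/n}$. The last estimate gives (7) for $w\le(\frac34+\delta)n$. For larger $w$, (7) follows from $|\varphi|\le C$.

*Variance.* Now take $x=\gamma$. Since $3\beta\gamma=f/8$, we obtain
$$f^{-w}\varphi(w)=\int_{\mathbb R}e^{-iyw}\mu(y)\,dy,\qquad
|\mu(y)|\le\frac{(\kappa e^{-a})^{n/2}}{2\pi\gamma}\,e^{-n(f/8+s)y^2}.$$
The factor $e^{-nfy^2/8}$ cancels the growth in Lemma 1(b). The triangle inequality and Lemma 1(c) give (6).

If $n<L/a'$, take $h(w)=f^{-w}e^{-Lw/n}$ instead. Then the left side of (7) vanishes, and Lemma 1 bounds the left side of (6) by $f^{-2n}\le e^{CL}$. ∎

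**Lemma 5 (filter).** *Let $0<b\le1/2$ and $0<c\le1$. There is an estimator $G$ with variances $(\nu^nc,c)$, using at most $b^{-C}\kappa^ne^{-an}/c$ noisy copies, whose mean is a Hermitian contraction satisfying*
$$\|(I-\bar G)\sqrt\rho\|\le b,\qquad \operatorname{Tr}\bar G^2\le R,\qquad \bar G^2\le R\,\mathcal D_\theta(\rho)+bI .\tag{9}$$
*Here $1\le R\le b^{-C}$ depends only on $f$ and $b$, and $\theta\in(0,1)$ does not depend on $\rho$.*

**Proof.** Put $L=\delta^{-1}\ln(12C_1/b^3)$, $\theta=e^{-L/n}$ and $M=\mathcal D_\theta(\rho)$. By (1) and $(1+3\theta)/4\ge\theta^{3/4}$, we have $M\ge e^{-3L/4}\rho$.

Let $K$ be the least even integer that is at least $2e^{3L/4}/b^2$. Then $K\le3e^{3L/4}/b^2\le b^{-C}$. Take $h$ from Lemma 4. Since $\|\rho\|_2\le1$, (7) gives
$$\Delta:=\|\bar S_h-M\|_2\le b/(4K).$$

Let $B$ be the right side of (6). Let each $M_j$ be an average of $\lceil e^3KB/c\rceil$ instances of $S_h$, and set
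$$G=I-(I-M_1)\cdots(I-M_K).$$
Lemmas 1(a) and 2 give the stated variances, and the copy count is as claimed.

The mean is $\bar G=g(\bar S_h)$, where $g(x)=1-(1-x)^K$. The spectrum of $\bar S_h$ lies in $[-\Delta,1+\Delta]$, where $|g|\le1$. Telescoping gives
$$\|\bar G-g(M)\|_2\le K(1+\Delta)^{K-1}\Delta\le b/2 .$$
Also,
$$\|(I-M)^K\sqrt\rho\|^2\le e^{3L/4}\max_{0\le x\le1}x(1-x)^{2K}\le b^2/4 .$$
These two bounds prove the first claim in (9). Finally, $g(M)^2\le KM$. Hence $\|\bar G\|_2\le\sqrt K+1$ and $\bar G^2\le KM+bI$, so $R=4K$ works. ∎

**Lemma 6 (GHZ pair).** *Let $\psi_\pm$ be the projectors onto $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$. For $0<s\le1$, put $\rho_\pm=\frac{1\pm s}2\psi_++\frac{1\mp s}2\psi_-$. Then*
$$\tfrac12\big\|\mathcal D_f(\rho_+)^{\otimes N}-\mathcal D_f(\rho_-)^{\otimes N}\big\|_1\le\sqrt{2Ns^2\kappa^{-n}} .$$

**Proof.** The two noisy states commute. They differ only by exchanging two eigenvalues $d\pm sf^n/2$, where $d=(\nu^n+(1-\nu)^n)/2$. Their root fidelity is
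$$1-2d+2\sqrt{d^2-s^2f^{2n}/4}\ \ge\ 1-\frac{s^2f^{2n}}{2d}\ \ge\ 1-s^2\kappa^{-n}.$$
Multiplicativity of fidelity and the Fuchs–van de Graaf inequality finish the proof. ∎

### 2. Proof of Proposition 1 (operator estimate)

It suffices to reach error $O(\varepsilon)$ with an absolute implied constant. Taking the Hermitian part does not increase the error.

Let $m=\lceil4/a\rceil$. Apply Lemma 5 with
$$b=\varepsilon/m,\qquad c=\frac{\varepsilon^2e^{-an/2}}{8mR}.$$
Let $F$ and $F'$ each be a product of $m$ instances of $G$. They use at most $\kappa^ne^{-an/2}\varepsilon^{-C}$ copies. By Lemma 2 they have variances $e^3m(\nu^nc,c)$. In particular, $\|F\|_\omega^2\le2$ and $\|F-\bar F\|_\omega\le2\varepsilon e^{-an/4}$. By (9), $\|\bar F\rho\bar F-\rho\|\le2mb=2\varepsilon$. Therefore
$$\|F\rho F'-\rho\|_\omega=O(\varepsilon).\tag{10}$$

Apply Lemma 3 with $\xi=\nu^ncR$. Since $c^m\le e^{-2n}\le\nu^ne^{-n}$,
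$$\mathbb E[F^\dagger F],\ \mathbb E[FF^\dagger]\ \le\ 2\bar G^2+\delta_n\nu^nI,\qquad\delta_n=e^{-n}+e^{-an/2}.\tag{11}$$

Let $X$ be the average of $N$ instances of $S_h$ with $h(w)=f^{-w}$. By Lemma 1, it has mean $\rho$ and variances $(\kappa^n/N,\kappa^n\nu^{-n}/N)$. Average first over the batch of the left filter, then over that of $X$, and then over that of the right filter. With (11), this gives
$$\|F(X-\rho)F'\|_\omega^2\le2\big\|\mathcal V_X(2\bar G^2+\delta_n\nu^nI)\big\|\le2(2R+\delta_n)\frac{\kappa^n}N .\tag{12}$$
Taking $N=\lceil R\kappa^n/\varepsilon^2\rceil$ and using (10) proves the first assertion.

*Large $n$.* Fix $f$ and $\varepsilon$. All $o(\cdot)$ terms below are uniform in $\rho$. Let $X'$ be the average of $\lceil\kappa^n/n\rceil$ instances of $S_h$ with $h(w)=(1-w/n)f^{-w}$. Its mean is $\rho$ with one random qubit completely depolarized, so $\bar X'\ge\rho/4$. Since $\max|h|\le f^{-n}/(\gamma n)$, Lemma 1 shows that $X'$ has variances $(1/(\gamma^2n),\,n\nu^{-n})$.

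For $Y=FX'F'$, the calculation in (12) gives $\|Y-\bar Y\|_\omega=o(1)$. Moreover, $\bar Y\ge\bar F\rho\bar F/4$ and $\operatorname{Tr}\bar Y\le1$. With $k=\lceil\varepsilon^{-2}\rceil$, form a second filter
$$G'=I-(I-Y_1)\cdots(I-Y_k).$$
It uses $o(\kappa^n)$ copies and satisfies $\|G'-\bar G'\|_\omega=o(1)$. As in Lemma 5,
$$\operatorname{Tr}\bar G'^2\le k,\qquad \|(I-\bar G')\bar F\sqrt\rho\|^2\le2/k .$$
By (11) and the variances of $F$,
$$\mathbb E[F^\dagger G'^\dagger G'F]\le\bar F\bar G'^2\bar F+o(1)\bar G^2+o(\nu^n)I,$$
and likewise with the factors replaced by their adjoints.

Let $G''$ be another instance of $G'$, and use the estimator $G'FXF'G''$. The analogue of (10) still holds, and the right side of (12) becomes $O(k\kappa^n/N)$. Thus $N=\lceil\kappa^n\varepsilon^{-4}\rceil$ suffices. ∎

### 3. Proof of Theorem 1 (divergence estimation)

*A general trace functional.* Let $\chi:\mathbb R\to[-1,1]$ satisfy $\chi(0)=0$ and $\chi'(x)=\int e^{ixy}d\mu(y)$, where $\mu$ has total variation at most $D\ge1$. We show that $\operatorname{Tr}[H\chi(H)]$ can be estimated within $\varepsilon$ from $\kappa^n(tD/\varepsilon)^C$ noisy copies.

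Let $m=\lceil4/a\rceil$, and let $\varepsilon_1\le1/m$ be chosen below. Apply Lemma 5 to the state $(\rho+\sigma)/2$, whose noisy copies are obtained by tossing a coin. Use
$$b=\frac{\varepsilon}{24mt^2D},\qquad c=\frac{\varepsilon_1^2e^{-an}}9 .$$
Then $\|(I-\bar G)H\|\le\sqrt2(1+t)b$. Also $\|\chi(H)\|_1\le D(1+t)$, because $|\chi(x)|\le D|x|$. Hence the real number $y_0=\operatorname{Tr}[\bar G^{2m}H\chi(H)]$ satisfies
$$|y_0-\operatorname{Tr}[H\chi(H)]|\le2\sqrt2\,m(1+t)^2Db\le\varepsilon/2 .\tag{13}$$

Proposition 1, applied to $\rho$ and to $\sigma$, gives Hermitian estimators $A,A'$ within $\varepsilon_1$ of $H$. Put $Z=A\chi(A')$. Since $\chi(x)=\int\frac{e^{ixy}-1}{iy}d\mu(y)$, inequality (3) gives
$$\|Z-H\chi(H)\|_\omega\le3tD\varepsilon_1,\qquad\|Z\|_\omega\le3t .$$
Let each of $P_1,\dots,P_m$ be a product of two instances of $G$, and put $V_j=P_j-\bar G^2$. Then $\|V_j\|_\omega\le3\sqrt c=:u$, with $mu\le1$ and $2^nu^m\le\varepsilon_1$.

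Define $Y=\operatorname{Tr}_0(P_1\cdots P_mZ)$, where $\operatorname{Tr}_0$ traces over the target. This partial trace is cyclic for factors on disjoint batches. For any target operator $B$, a singular value decomposition gives
$$\|\operatorname{Tr}_0(BX)\,\Omega\|\le\|B\|_1\|X\|_\omega .\tag{14}$$
Expand according to the first factor that is replaced by its mean:
$$Y=\sum_{j=1}^m\operatorname{Tr}_0\big(V_1\cdots V_{j-1}\bar G^2P_{j+1}\cdots P_mZ\big)+\operatorname{Tr}_0(V_1\cdots V_mZ).$$
Apply (14) with $B=\bar G^2$ inside the sum, and with $B=I$ in the last term. Acting on $\Omega$:

- The term $j=1$ differs from $y_0$ by $O(RmtD\varepsilon_1)$.
- The terms $j\ge2$ have total norm $O(Rmt\varepsilon_1)$.
- The last term has norm at most $3t\,2^nu^m\le3t\varepsilon_1$.

The same estimates hold for $Y^\dagger$. Choose $\varepsilon_1$ to be a small absolute multiple of $\varepsilon/(RmtD)$. Measuring $(Y+Y^\dagger)/2$ then estimates $y_0$ with root-mean-square error at most $\varepsilon/4$. By Chebyshev's inequality and (13), the total error is at most $\varepsilon$ with probability at least $3/4$. The copy count is $\kappa^n(tD/\varepsilon)^C$.

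*Part (a).* Take $\chi(x)=\operatorname{erf}(x/2\sqrt\eta)$. Its derivative is positive definite, so $D=\chi'(0)=1/\sqrt{\pi\eta}$. Now use (2).

*Part (b).* Let $\chi'$ be the symmetric triangle of area one supported on $[0,\varepsilon/2r]$. It is a translate of a positive definite function, so $D=4r/\varepsilon$. Since $H$ has at most $r$ positive eigenvalues,
$$0\le E_t-\operatorname{Tr}[H\chi(H)]\le\varepsilon/2 .$$
Estimate the trace within $\varepsilon/2$.

*Lower bound.* Fix $\sigma=\psi_+$. If $\rho=\psi_+$, then $E_t^{(\eta)}\le E_t=0$. If $\rho=\psi_-$, then $H$ has nonzero eigenvalues $1$ and $-t$, so $E_t=1$. Regularization lowers the contribution of an eigenvalue $x$ by
$$\tfrac12|x|\operatorname{erfc}\big(|x|/2\sqrt\eta\big)\le\sqrt{\eta/\pi},$$
so $E_t^{(\eta)}>0.7$. Either estimator therefore distinguishes the two cases with probability at least $2/3$. Lemma 6 with $s=1$ gives $2N\kappa^{-n}\ge1/9$. ∎

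### 4. Proof of Theorem 2 (density-matrix exponentiation)

Take $A$ from Proposition 1 with $\|A-\rho\|_\omega\le\varepsilon/2T$. Apply controlled-$e^{-iTA}$ and discard the copies. By (3), the corresponding isometry is within $\varepsilon/2$ of the ideal one. The channels are therefore within $\varepsilon$ in diamond norm. The two assertions of Proposition 1 give the two upper bounds.

For the lower bound, take $s=\pi/2T$ in Lemma 6. The unitaries $e^{-iT\rho_\pm}$ map $|0^n\rangle$ to orthogonal states. The simulated outputs thus have trace distance at least $1/2$, and
$$N\ge\frac{\kappa^n}{8s^2}\ge\frac{\kappa^nT^2}{20}.\qquad∎$$

### 5. Proof of Theorem 3 (purification at weak noise)

A successful purifier maps the noisy copies of $\psi_\pm$ to states at trace distance at least $1/2$. Lemma 6 gives the lower bound.

For the upper bound, it suffices to prepare a state whose overlap with $\psi$ is at least $1/C$, using $C\kappa^n$ copies. Indeed, the Hadamard test for $e^{-i\pi\psi}=I-2\psi$ performs the projective measurement $\{\psi,I-\psi\}$. Prepare and test $k=\lceil C\ln(2/\varepsilon)\rceil$ such states, implementing each test within $\varepsilon/2k$ by Theorem 2. Output the first accepted register, or an arbitrary state if none is accepted.

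For bounded $n$, the maximally mixed state has the required overlap. We may therefore let $n\to\infty$ with $f$ fixed. All estimates below are uniform in $\psi$.

*Constants.* King's theorem [19] states that the maximal output Schatten $q$-norm, $q\ge1$, is multiplicative for tensor products of unital qubit channels. For $q=3/2$ it gives
$$\operatorname{Tr}\omega^{3/2}\le s_*^n,\qquad s_*=\nu^{3/2}+(1-\nu)^{3/2}.$$
We need the strict inequalities
$$p^{-2}<\kappa,\qquad\nu^2<p,\qquad\nu s_*<p^{3/2}.\tag{15}$$
The first follows from $p>f^{3/4}$ and $\kappa>f^{-3/2}$. The second is equivalent to $f^2<f$. For the third, put $x=1-f\le1/20$. Then
$$\ln(\nu s_*)\le-\tfrac54x+(x/1.95)^{3/2}\le-1.16x,\qquad
\tfrac32\ln p\ge-\frac{9x}{8\sqrt p}\ge-1.15x .$$
Fix $b\in(0,1/100]$ so small that (15) remains true with $p$ replaced by $p_1=p(1-b)^2$.

*Two filters.* Take $G$ from Lemma 5 with this $b$ and $c=n^{-3}$. Then $R$ is a constant.

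The second filter uses ordinary swaps. The swap $S$ has mean $\omega$, and $\mathbb E[SQS]=\operatorname{Tr}(\omega Q)I$. Let $K_0=\lceil n^2p_1^{-n}\rceil$. Let each $\hat\omega_j$ be an average of $\lceil e^3K_0/c\rceil$ swaps, and set
$$G_0=I-(I-\hat\omega_1)\cdots(I-\hat\omega_{K_0}).$$
Its mean is $\bar G_0=I-(I-\omega)^{K_0}$. By Lemma 2, both $G_0$ and its adjoint satisfy
$$\mathcal V(Q)\le c\operatorname{Tr}(\omega Q)\,I .\tag{16}$$

Let $U$ and $U_0$ be products of $n$ instances of $G$ and $G_0$ respectively, and put $F=UU_0$. By (15), $F$ uses $o(\kappa^n)$ copies. By (1), (16) and Lemma 2, it has variances $O(n^{-2})(\nu^n,1)$.

Define
$$q_\ell=\operatorname{Tr}(\bar G^{2\ell}\omega),\qquad\omega_0=\bar G_0^{2n}\omega,\qquad q=\operatorname{Tr}(\bar F\omega\bar F^\dagger)=\operatorname{Tr}(\bar G^{2n}\omega_0).$$
By (1), (9) and Jensen's inequality,
$$q_n\ge p^n\langle\psi|\bar G|\psi\rangle^{2n}\ge p_1^n,\qquad
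q_\ell\le q_n^{\ell/n}\le p_1^{-(n-\ell)}q_n\quad(0\le\ell\le n).\tag{17}$$
Since $0\le\omega-\omega_0\le2n\,\omega(I-\omega)^{K_0}\le(2n/K_0)I$, we also have
$$(1-2R/n)\,q_n\le q\le q_n .$$

*Fluctuations are small relative to $q$.* We claim that
$$\operatorname{Tr}[\omega\,\mathcal V_F(I)]=o(q).\tag{18}$$
Decompose
$$\mathcal V_F(I)=\mathcal V_{U_0}(\bar G^{2n})+\mathbb E[U_0^\dagger\mathcal V_U(I)U_0].$$
By (16) and Lemma 2, the first term is at most $e^3n^{-2}q_nI$. The same two facts show that, for large $n$,
$$\operatorname{Tr}\big(\omega\,\mathbb E[U_0^\dagger QU_0]\big)\le2\operatorname{Tr}(\omega Q)\qquad(Q\ge0).$$
For $Q=I$ we need a better bound. Put $\lambda=\operatorname{Tr}(\omega\bar G_0^2)$. Since $\bar G_0^2\le(K_0\omega)^{1/2}$, we have $\lambda\le K_0^{1/2}s_*^n$. Lemma 3 with $\xi=c\lambda$ gives
$$\operatorname{Tr}\big(\omega\,\mathbb E[U_0^\dagger U_0]\big)\le3\lambda+c^n .$$
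Lemma 3 applied to $U$, with $\xi=c\nu^nR$, gives
$$\mathcal V_U(I)\le\sum_{\ell<n}c^{n-\ell}\bar G^{2\ell}+\nu^nI .$$
Thus the second term contributes at most
$$2\sum_{\ell<n}c^{n-\ell}q_\ell+\nu^n(3\lambda+c^n).$$
The sum is $O(cq_n)$ by (17). The remainder is $o(p_1^n)$ because $\nu s_*<p_1^{3/2}$. This proves (18).

*Sharing the filter.* Take $J=\lceil np_1^{-n}\rceil=o(\kappa^n)$ further noisy copies as candidates, so that $Jq\to\infty$. Let $F^{(j)}$ denote $F$ with candidate $j$ as its target. Here all the $F^{(j)}$ use the *same* batch. Define
$$\mathcal K=\sum_{j=1}^J|j\rangle\otimes F^{(j)},$$
and write $\mathcal K=\mathcal W|\mathcal K|$ with $\mathcal W$ an isometry. This is the normalization used in the pretty good measurement [20], and $\mathcal W$ does not depend on $\psi$. The protocol applies $\mathcal W$, measures $j$, and keeps candidate $j$.

Let $\Omega_1$ purify one candidate, let $\Omega$ purify the batch of $F$, and put $\Psi=\Omega_1^{\otimes J}\otimes\Omega$. With $z=\sqrt{Jq}$, define the unit vector
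$$\Theta=z^{-1}\sum_j|j\rangle\otimes\bar F^{(j)}\Psi .$$
By (18),
$$e_1:=\mathcal K\Psi-z\Theta\quad\text{has norm }o(z).\tag{19}$$

To estimate $\mathcal K^\dagger\Theta$, write
$$F^\dagger\bar F(\Omega_1\otimes\Omega)=\Omega_1\otimes\phi+\Xi,\qquad(\langle\Omega_1|\otimes I)\,\Xi=0 .$$
Then $\|\Xi\|^2\le\|F\|_\omega^2\,q\le2q$. The contributions of $\Xi$ at different candidates are mutually orthogonal. Their total contribution to $\mathcal K^\dagger\Theta$ therefore has norm at most $\sqrt2=o(z)$.

Next,
$$\phi=q\,\Omega+\operatorname{Tr}_0\big[(F-\bar F)^\dagger\bar F\omega\big]\Omega .$$
By a singular value decomposition and the per-direction variance of $F^\dagger$, the last term has norm $O(\nu^{n/2}/n)\|\bar F\omega\|_1$. Hölder's inequality, (1) and (17) give
$$\|\bar F\omega\|_1\le\|\bar G\|_2\,\|\bar G^{n-1}\bar G_0^n\omega\|_2\le\sqrt{R\nu^nq_{n-1}}=O\big(\sqrt{\nu^nq}\big).$$
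Since $\nu^2<p_1$, it follows that $\|\phi-q\Omega\|=o(q)$. Consequently,
$$e_2:=\mathcal K^\dagger\Theta-z\Psi\quad\text{has norm }o(z).\tag{20}$$

Equations (19) and (20) give
$$(|\mathcal K|+z)(\Psi-\mathcal W^\dagger\Theta)=\mathcal W^\dagger e_1-e_2 .$$
Hence $\|\Psi-\mathcal W^\dagger\Theta\|=o(1)$, and so $\|\mathcal W\Psi-\Theta\|=o(1)$. The output of the protocol is therefore within trace distance $o(1)$ of $\varrho_0=\bar F\omega\bar F^\dagger/q$.

*Overlap with $\psi$.* Since $\operatorname{Tr}\omega_0\le1$, Jensen's inequality gives, for large $n$,
$$\operatorname{Tr}(\bar G^2\varrho_0)=\operatorname{Tr}(\bar G^{2n+2}\omega_0)/q\ \ge\ q^{1/n}\ \ge\ 1/2 .$$
Finally, apply the channel $\mathcal D_\theta$ of Lemma 5 to the output. This channel is self-adjoint, so the last inequality in (9) gives
$$\langle\psi|\mathcal D_\theta(\varrho_0)|\psi\rangle=\operatorname{Tr}[\mathcal D_\theta(\psi)\varrho_0]\ge\frac{1/2-b}R .$$
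This is the required constant overlap. ∎

### 6. Proof of Corollary 1 (additional Pauli noise)

Pauli channels commute, so each copy is now $\mathcal D_f(\mathcal P(\rho))$. Replace $S_h$ by
$$S_h'=\sum_Pu_P\,(P\otimes I)S_h(P\otimes I).$$
Its mean is the original mean of $S_h$. The operator Cauchy–Schwarz inequality gives
$$\mathbb E[S_h'^\dagger QS_h']\le\Lambda\sum_P|u_P|\,P\,\mathbb E[S_h^\dagger PQPS_h]\,P .$$
The bounds of Lemmas 1 and 4 hold for every input state, including $\mathcal P(\rho)$. So both variance bounds grow by a factor of at most $\Lambda^2$, and averaging $\lceil\Lambda^2\rceil$ instances restores them. The proofs of Theorems 1 and 2 use $S_h$ only through its mean and these variances, so the upper bounds follow.

The lower bounds persist by data processing. For independent dephasing, the inverse on qubit $i$ has coefficients $(1\pm\lambda_i^{-1})/2$, so $\Lambda=\prod_i\lambda_i^{-1}$. This dephasing replaces $s$ by $s/\Lambda$ in Lemma 6, which multiplies each lower bound by $\Lambda^2$. ∎
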